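# When Does the Cross-Entropy Method Find the Global Minimum? A $\sqrt d\log d$ Population Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-entropy method and evolution strategies are used on objectives with many local minima, but their known convergence rates concern unimodal objectives or a single basin. An approximate model predicts that a population of order $\sqrt d\log d$ solves the $d$-dimensional Rastrigin function. We prove this prediction and show that the order is tight for the cross-entropy method.

(i) On a class of nonconvex, nonseparable objectives that contains every rotation of the Rastrigin function, a population of size $C\sqrt d\log d$ locates the global minimizer to accuracy $\varepsilon$ in $O(d\log d\,\log(1/\varepsilon))$ evaluations. This holds for the cross-entropy method and for the self-adaptive evolution strategy.

(ii) With a population of size at most $c\sqrt d\log d$, the cross-entropy method, with probability close to one, never evaluates a point whose Rastrigin value is below $d^{0.98}$.

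The main tool is a linear response formula: in high dimension, hard elite selection acts on each coordinate as a gradient step on the Gaussian smoothing of the objective.

## 1 Introduction

The cross-entropy method (Rubinstein, 1999; Kroese et al., 2006) and evolution strategies (Beyer and Schwefel, 2002) are standard black-box optimizers, widely used for planning in reinforcement learning (Chua et al., 2018; Hafner et al., 2019). They sample a population from a Gaussian, keep the best fraction, and move the Gaussian to the survivors. A main reason for using them is that large populations pass over local minima (Hansen and Kern, 2004). The usual test of this ability is the Rastrigin function
$$f(x)=\sum_{j=1}^d g(x_j),\qquad g(x)=x^2+A(1-\cos 2\pi x),\tag{1}$$
often composed with an unknown rotation. For $A\ge1$ it has at least $3^d$ local minima.

Existing theory does not account for this behavior. Convergence rates are known on unimodal objectives and near local minima. General global convergence theorems cover classes on which every algorithm needs exponentially many evaluations. For (1), Schönenberger and Beyer (2023) modeled the ripples as noise and predicted a population size of order $\sqrt d\log d$. To our knowledge, neither this law nor any polynomial bound has been proved.

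We analyze the algorithms in discrete time, with finite populations and hard selection. Let $f_\sigma$ be the Gaussian smoothing of $f$ at scale $\sigma$. For a large population, we show that the mean and step size move on average by
$$m_{t+1}-m_t\approx-\frac{G_t}{\sqrt d}\nabla f_{\sigma_t}(m_t),\qquad \log\frac{\sigma_{t+1}}{\sigma_t}\approx-\frac{G_t}{2\sqrt d}\cdot\frac{\Delta f_{\sigma_t}(m_t)}{d},$$
with a common gain $G_t$ of constant order. Comparing this drift with the sampling noise gives two results.

- **Global convergence** (Section 3). A population of size $C\sqrt d\log d$ gives linear convergence to the global minimizer. The number of evaluations is within a factor $O(\log d)$ of the best possible for any method that observes only elite sets.
- **A matching threshold** (Section 4). For every population size below $c\sqrt d\log d$, the cross-entropy method fails on (1), however long it runs.

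**Related work.** The closest analyses are those of Schönenberger and Beyer (2023) and Omeradzic and Beyer (2023), which rest on normal approximations checked by simulation. Akimoto et al. (2022) and Touré et al. (2023) prove linear rates on classes of homogeneous, strongly convex or scaling-invariant functions. Gissler (2026) proves linear convergence to local minima. Fornasier et al. (2026) prove global convergence of consensus-based and related schemes on general nonconvex objectives. Appendix A discusses further work and the origins of our techniques.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $\|X\|_n=(\mathbb E|X|^n)^{1/n}$, and $\operatorname{avg}$ for an arithmetic mean. Throughout, $z\sim\mathcal N(0,I_d)$ and
$$f_\sigma(m)=\mathbb Ef(m+\sigma z),\qquad N=\frac{|z|^2-d}{\sqrt d}.$$
Positive constants $c,C$, and those in $O(\cdot)$, depend only on the fixed parameters of a statement. They never depend on $d$ or on the population size. All results hold for $d\ge d_0$, where $d_0$ is such a constant.

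### 2.1 Algorithms

Each generation draws $\lambda$ candidates $x_i$. The elite set $\mathcal E$ contains the indices of the $\mu$ smallest values of $f$, and $m_{t+1}=\operatorname{avg}_{i\in\mathcal E}x_i$. Fix $\eta\in(0,1]$. We consider two step-size rules, in which all $z_i\in\mathbb R^d$ and $\xi_i\in\mathbb R$ are independent standard Gaussians.

- **Cross-entropy (CE).** Set $x_i=m_t+\sigma_tz_i$ and
$$\sigma_{t+1}^2=(1-\eta)\sigma_t^2+\frac\eta d\operatorname{avg}_{i\in\mathcal E}|x_i-m_{t+1}|^2.$$
- **Self-adaptation (SA).** With $\tau^2=\eta/(2d)$, set $x_i=m_t+\sigma_te^{\tau\xi_i}z_i$ and
$$\sigma_{t+1}=\sigma_t\operatorname{avg}_{i\in\mathcal E}e^{\tau\xi_i}.$$

The choice $\eta=1$ gives the maximum-likelihood refit and the customary self-adaptive $(\mu/\mu,\lambda)$ evolution strategy, respectively. Both algorithms commute with rotations and translations. Both are unchanged by strictly increasing transformations of $f$.

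**Assumption 1 (Elite fraction).** We have $\mu\ge2$ and $\vartheta\le\mu/\lambda\le1-\vartheta$ for a fixed $\vartheta>0$.

### 2.2 Objectives

We place a global minimizer at the origin. The next two assumptions need only hold in some orthonormal basis. The algorithms know neither the origin nor the basis.

**Assumption 2 (Bounded interactions).** The function $f$ is $C^2$ and its level sets have measure zero. There is a symmetric matrix $(L_{jk})$ with row sums at most $L$ such that $|\partial_{jk}f|\le L_{jk}$ everywhere.

**Assumption 3 (Funnel).** There are $\kappa>0$ and $0<r_0<r_1$ such that, whenever $\sigma>0$ and $\|m\|_\infty\le r_1\sigma$,
$$h:=\frac{\Delta f_\sigma(m)}d\ge\kappa,\qquad\text{and}\qquad\frac{\partial_jf_\sigma(m)}{m_j}\ge\kappa+\frac{\eta h}2\quad\text{if }|m_j|\ge r_0\sigma.$$

Assumption 3 constrains $f_\sigma$ only in a box whose size is proportional to $\sigma$. It permits deep local minima of $f$, and it requires neither symmetry nor separability.

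**Proposition 1 (Examples).** *The function (1) with $A\ge1$ satisfies Assumptions 2 and 3 with $\eta=1$. For a sufficiently small constant $\eta$, so does*
$$\tfrac12x^\top Hx+\sum_jA_j(1-\cos2\pi x_j),\qquad0\le A_j\le A,$$
*if $H$ is symmetric, has bounded absolute row sums, and satisfies $H_{jj}-\sum_{k\ne j}|H_{jk}|\ge2$.*

## 3 Global convergence with a sublinear population

**Theorem 2 (Global convergence).** *Suppose Assumptions 1–3 hold and $\|m_0\|_\infty\le r_0\sigma_0$. Run CE or SA with $C\sqrt d\log d\le\lambda\le d^{10}$. With probability at least $1-1/d$, for all $t\le d^{10}$,*
$$\|m_t\|_\infty\le r_1\sigma_t,\qquad\sigma_t\le\sigma_0e^{-ct/\sqrt d}.$$

The proof is in Appendix D. The initial condition holds in every basis once $\sigma_0\ge|m_0|/r_0$.

**Evaluation complexity.** At the smallest allowed population, reaching $\|m_t\|_\infty\le\varepsilon$ takes
$$O\big(d\log d\,\log(\sigma_0/\varepsilon)\big)$$
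evaluations, for $e^{-d^9}\le\varepsilon/\sigma_0\le1/2$.

This is optimal up to the factor $\log d$ for small $\varepsilon/\sigma_0$, by the counting argument of Teytaud and Gelly (2006). For fixed internal randomness, a method that sees only elite sets has at most $2^n$ possible outputs after $n$ evaluations. To locate a uniformly random point of the initial box with probability $1/2$, it needs $n\ge d\log_2(r_0\sigma_0/\varepsilon)-1$. That bound applies even to a translate of $|x|^2$, so the local minima cost at most a logarithmic factor.

**Coordinate-wise variances.** Planning algorithms usually refit one variance per coordinate, by $\sigma_{t+1,j}^2=\operatorname{avg}_{i\in\mathcal E}(x_{ij}-m_{t+1,j})^2$. The same population suffices for this rule.

**Theorem 3 (Diagonal cross-entropy method).** *Run this rule on (1) with $A\ge1$, under Assumption 1. Let all $\sigma_{0,j}=\sigma_0$, and take $\lambda$ and $m_0$ as in Theorem 2. With probability at least $1-1/d$, for all $j$ and all $t\le d^{10}$, we have $|m_{t,j}|\le r_1\sigma_{t,j}\le C\sigma_0e^{-ct/\sqrt d}$.*

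## 4 How large must the population be?

Call $A\ge1$ *nondegenerate* if $g'$ and $g''$ have no common zero. The standard value $A=10$ is nondegenerate. Indeed, $g''(x)=0$ gives $|\cos2\pi x|<0.006$. Then $g'(x)=0$ forces $31.41<|x|<31.42$, where $\cos2\pi x<-0.8$.

**Theorem 4 (Permanent failure).** *Fix a nondegenerate $A$, a bound $B\ge1$, and $\delta\in(0,1)$. Run CE with $\eta=1$ on (1), under Assumption 1, from $\|m_0\|_\infty\le B$ and $1\le\sigma_0\le B$. There is $c>0$ such that, if $\lambda\le c\sqrt d\log d$, then with probability at least $1-\delta$ every candidate $x$ of every generation satisfies*
$$f(x)\ge d^{0.98}.$$

The proof is in Appendix E. Take any fixed $\sigma_0\ge1$ and any $\|m_0\|_\infty\le r_0\sigma_0$. Theorems 2 and 4 then apply to the same algorithm, objective and initialization. The population threshold is therefore $\Theta(\sqrt d\log d)$. Below it, the best value ever found remains nearly as large as the initial values, which are of order $d$.

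## 5 Why does a large population pass over local minima?

### 5.1 Linear response of elite selection

Selection is a discontinuous function of the objective values. Its average effect on one coordinate is nevertheless linear.

**Lemma 5 (Linear response).** *Let $F$ satisfy Assumption 2, with $\|\nabla F(0)\|_\infty\le C$ and $h:=\mathbb E\Delta F(z)/d\ge\kappa$. For a real number $\Theta$, put*
$$K=\{F(z)<\Theta\},\qquad p=\mathbb P(K),\qquad\Gamma=-\mathbb E[\mathbf 1_KN]/h.$$
*Then $c\,p(1-p)-Cd^{-1/2}\le\Gamma\le C$, and for every $j$,*
$$\mathbb E[\mathbf 1_Kz_j]=-\frac\Gamma{\sqrt d}\mathbb E\partial_jF+O(d^{-2/3}),\qquad\mathbb E[\mathbf 1_K(z_j^2-1)]=-\frac\Gamma{\sqrt d}\mathbb E\partial_{jj}F+O(d^{-2/3}).$$

The proof is in Appendix C. The rest of this section gives intuition only.

The radius $|z|$ fluctuates by a constant, which changes $F$ by order $\sqrt d$. A single coordinate changes $F$ by order one. From the viewpoint of that coordinate, the elite threshold is therefore blurred by noise of size $\sqrt d$. The blurred threshold has slope of order $d^{-1/2}$.

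### 5.2 Drift against sampling noise

Consider $u_j=m_j/\sigma$. By Lemma 5 and the funnel condition, it has an inward drift of order $d^{-1/2}$ near the faces of the box. Its noise has variance of order $1/\mu$ per generation. An escape thus has probability about $\exp(-c\mu/\sqrt d)$. Confining all $d$ coordinates requires $\mu\gtrsim\sqrt d\log d$.

With a smaller population, many coordinates lie in wrong basins when $\sigma$ becomes small enough for the ripples to matter. They could still diffuse back if $\sigma$ stayed at an intermediate value for a long time. We exclude this by bounding $\sum_t\sigma_t^2$ over the whole infinite run.

## 6 Concluding remarks

Elite selection with standard step-size rules performs graduated optimization, without using function values or a prescribed cooling schedule. On the Rastrigin function, the cross-entropy method does so reliably once the population reaches order $\sqrt d\log d$, and it fails below that order.

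Two directions remain open.

- **Other adaptation rules.** Our lower bound covers the isotropic maximum-likelihood rule. For SA and for diagonal variances we prove sufficiency only. Cumulative step-size adaptation and full covariance matrices are not covered.
- **Constants.** We do not determine the leading constant of the threshold, and we have not optimized $d_0$.

# Appendix

## A Additional related work

**Graduated optimization.** Hazan et al. (2016) minimize a prescribed sequence of smoothings, using gradients or function values. Assumption 3 is a coordinate-wise relative of their condition that successive smoothings be locally strongly convex with nearby minimizers.

**Population sizing on bit strings.** Treating the other coordinates as noise is classical in genetic algorithms (Harik et al., 1999). The scale $\sqrt d\log d$ also governs genetic drift in estimation-of-distribution algorithms on the unimodal OneMax function (Sudholt and Witt, 2019).

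**Techniques.** Independent noise linearizes a sign, with slope inversely proportional to the noise scale. Wang et al. (2026) use this fact for SignSGD, and Lemma 7 uses it for an elite threshold. The integration by parts in Lemma 5 is the usual device of Malliavin calculus. Dilations of a Gaussian also play a central role in Lee and Valiant (2016).

## B Background

**Gaussian inequalities.** Let $X,Y$ be $C^1$ functions and $V$ a $C^1$ vector field, all of polynomial growth together with their derivatives. Then
$$\mathbb E[V\cdot\nabla X]=\mathbb E[X(z\cdot V-\operatorname{div}V)],\tag{2}$$
$$\|X-\mathbb EX\|_n\le C_n\big\||\nabla X|\big\|_n\qquad(n\ge1),\tag{3}$$
$$|\operatorname{Cov}(X,Y)|\le\sum_k\|\partial_kX\|_2\|\partial_kY\|_2.\tag{4}$$
Equation (2) is integration by parts, and (3) is the Maurey–Pisier inequality (Pisier, 1986). Inequality (4) follows from $\operatorname{Cov}(X,Y)=\int_0^\infty e^{-t}\mathbb E[\nabla X\cdot P_t\nabla Y]\,dt$, since the Ornstein–Uhlenbeck semigroup $P_t$ contracts $L^2$.

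**The law of the elites.** Ties have probability zero. Let $\Theta$ be the $(\mu+1)$-th smallest value in a generation, and let $K$ be the event that a fresh candidate has value below $\Theta$. Given $\Theta$, the elites are independent draws from the candidate law conditioned on $K$. We denote the corresponding expectation by $\mathbb E_K$.

The probability $p$ of $K$ has law $\mathrm{Beta}(\mu+1,\lambda-\mu)$, so $\mathbb Ep^{-2}\le C$. Call $\Theta$ *regular* if $p\in[\vartheta/2,1-\vartheta/2]$. This fails with probability at most $Ce^{-c\lambda}$.

For regular $\Theta$, conditioning on $K$ multiplies the density by at most $2/\vartheta$. Hence a polynomial of degree at most two in the Gaussian inputs, with bounded $L^2$ norm, has bounded subexponential norm under $\mathbb E_K$. Let $\zeta$ be its elite average minus its $\mathbb E_K$-mean. Then
$$\mathbb E[e^{s\zeta}\mid\Theta]\le e^{C_0s^2/\mu}\qquad(|s|\le\mu/C_0).\tag{5}$$

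## C Linear response (Proof of Lemma 5)

### C.1 A radial identity

The hypotheses give $h\le L$ and $|\partial_jF(z)|\le C+\sum_kL_{jk}|z_k|$. Thus $\partial_jF$ and $z\cdot\nabla\partial_jF$ have bounded moments of every fixed order, and $|\nabla F|\le C(\sqrt d+|z|)$.

Let $D=z\cdot\nabla F$. By (2), $\mathbb ED=dh$. Since $\partial_jD=\partial_jF+z\cdot\nabla\partial_jF$, inequality (3) gives
$$\big\||\nabla D|\big\|_n+\|D-dh\|_n\le C_n\sqrt d.$$

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that is $0$ below $1/4$ and $1$ above $1/2$. Set $\chi=\chi_0(D/(dh))$. Then $1-\chi$ and $\nabla\chi$ vanish outside an event of probability $O(d^{-4})$. The function $\chi_0(s)/s$ is bounded, Lipschitz, and equal to $1$ at $s=1$. Therefore
$$\Big|\frac\chi D\Big|\le\frac Cd,\qquad\Big\|\frac\chi D-\frac1{dh}\Big\|_4\le Cd^{-3/2},\qquad\Big\|z\cdot\nabla\frac\chi D\Big\|_4\le\frac Cd.$$

Call $\phi:\mathbb R\to[0,1]$ a *step* if it is smooth and nonincreasing with bounded derivative. Let $Y$ be one of
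$$Y_0=1+|z|^2/d,\qquad\partial_jF,\qquad z_j\partial_jF.$$
In each case $\|Y\|_4+\|z\cdot\nabla Y\|_4\le C$. Apply (2) with $X=\phi(F)$ and $V=z\chi Y/D$. Uniformly over steps,
$$\mathbb E[\phi'(F)\chi Y]=\mathbb E\Big[\phi(F)\Big(\sqrt d\,N\frac{\chi Y}D-z\cdot\nabla\frac{\chi Y}D\Big)\Big]=\frac{\mathbb E[\phi(F)NY]}{h\sqrt d}+O(1/d).\tag{6}$$

### C.2 The gain

The bound $\Gamma\le C$ follows from $\|N\|_2=\sqrt2$. For the lower bound, apply (3) with $n=1$ to $\phi(F)\chi$. Use $|\nabla F|\le C\sqrt d\,Y_0$, and then (6) with $Y_0=2+N/\sqrt d$:
$$\mathbb E\big|\phi(F)\chi-\mathbb E\phi(F)\chi\big|\le C\sqrt d\,\mathbb E[-\phi'(F)\chi Y_0]+O(1/d)=-\frac{2C}h\mathbb E[\phi(F)N]+O(d^{-1/2}).$$
Let $\phi$ tend to the indicator of $(-\infty,\Theta)$. The left side tends to $2p(1-p)+O(d^{-4})$, and the right side to $2C\Gamma+O(d^{-1/2})$.

### C.3 Decoupling one coordinate

Let $(Y,P)$ be either $(\partial_jF,\,z_j)$ or $(z_j\partial_jF,\,z_j^2-1)$. Integration by parts in $z_j$ shows that the left side of (6) equals $\mathbb E[\phi(F)P]+O(1/d)$. Passing to the indicator gives
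$$\mathbb E[\mathbf 1_KP]=\frac{\mathbb E[\mathbf 1_KNY]}{h\sqrt d}+O(1/d).\tag{7}$$

Put $w=d^{1/6}$. Apply (6) to $Y_0\ge1$ and a step with $-\phi'\ge1/(3w)$ on $[\Theta-w,\Theta+w]$. This gives $\mathbb P(|F-\Theta|\le w)\le Cd^{-1/3}$.

Now take a step with $|\phi'|\le1/w$ that agrees with the indicator outside this interval. Then
$$\|\phi(F)-\mathbf 1_K\|_2\le Cd^{-1/6},\qquad\|\partial_k(\phi(F)N)\|_2\le Cd^{-1/6}.$$
Assumption 2 gives $\sum_k\|\partial_kY\|_2\le C$. By (4) and Cauchy–Schwarz, $\operatorname{Cov}(\mathbf 1_KN,Y)=O(d^{-1/6})$. Substitute this into (7), and note that $\mathbb E[z_j\partial_jF]=\mathbb E\partial_{jj}F$. ∎

## D Global convergence (Proofs of Proposition 1 and Theorems 2 and 3)

### D.1 The examples

Both objectives are analytic and nonconstant, have their minimum at $0$, and satisfy the required Hessian bound. This gives Assumption 2.

Put $w_j=4\pi^2A_je^{-2\pi^2\sigma^2}$. The $j$-th ripple contributes
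$$w_j\frac{\sin2\pi m_j}{2\pi m_j}\ \text{ to }\ \frac{\partial_jf_\sigma}{m_j},\qquad w_j\cos2\pi m_j\ \text{ to }\ \partial_{jj}f_\sigma.$$
Choose $\sigma_A>0$ with $4\pi^2Ae^{-2\pi^2\sigma_A^2}\le1/5$, and set $r_1=1/(20\sigma_A)$. If $\sigma\ge\sigma_A$, both contributions lie in $[-1/5,1/5]$. If $\sigma\le\sigma_A$ and $|m_j|\le r_1\sigma$, then $|m_j|\le1/20$, and both lie in $[0.95w_j,w_j]$.

For (1), there is consequently a number $k(\sigma)\ge1.8$ such that
$$\frac{g_\sigma'(x)}x,\ g_\sigma''(x)\in\big[k(\sigma),\tfrac54k(\sigma)\big]\qquad(|x|\le r_1\sigma).\tag{8}$$
Assumption 3 follows with $\eta=1$, $\kappa=1/2$ and $r_0=r_1/2$.

For the coupled example, choose $r_0$ so close to $r_1$ that $H_{jj}-(r_1/r_0)\sum_{k\ne j}|H_{jk}|\ge1$ for all $j$. Then $\partial_jf_\sigma/m_j\ge0.8$ where required, and $1.8\le h\le L$. Take $\kappa=1/2$ and $\eta\le0.6/L$. ∎

### D.2 A confinement lemma

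**Lemma 6.** *Fix $c_0>0$ and $x_0<x_1$. Let each $\zeta_t$ satisfy the bound (5) conditionally on the past. With probability at least $1-Te^{-c\mu/\sqrt d}$, the following holds. If $t\le T$ and $X_0,\dots,X_t$ satisfy*

- *$X_0\le x_0$, and every increment is at most $(x_1-x_0)/2$,*
- *$X_{s+1}-X_s\le\zeta_s-c_0/\sqrt d$ whenever $s<t$ and $X_s>x_0$,*

*then $X_t\le x_1$.*

*Proof.* Suppose $X_t>x_1$, and let $s$ be the last earlier time with $X_s\le x_0$. Then
$$\sum_{s<i<t}(\zeta_i-c_0/\sqrt d)\ge(x_1-x_0)/2.$$
For fixed $s$, the exponential of $c_0\mu/(C_0\sqrt d)$ times this sum is a supermartingale in $t$, by (5). Apply Ville's inequality and sum over $s$. ∎

### D.3 One generation

Let $\lambda\ge C_*\sqrt d\log d$ with $C_*\ge1$, and set $\iota=1/C_*+d^{-1/6}$. The constants below do not depend on $C_*$.

Consider a state with $\|m\|_\infty\le r_1\sigma$, and let primes denote the next state. The function $F(z)=f(m+\sigma z)/\sigma^2$ satisfies the hypotheses of Lemma 5, because $\nabla f(0)=0$. Moreover, $\mathbb E\partial_jF=\partial_jf_\sigma(m)/\sigma$, and the two definitions of $h$ agree.

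Let $\zeta_j$ be the centered elite average of $z_j$. We claim that, with conditional probability at least $1-d^{-20}$, the threshold is regular and there is $G\in[c,C]$ such that, for all $j$,
$$\frac{m_j'-m_j}\sigma=\zeta_j-\frac G{\sqrt d}\frac{\partial_jf_\sigma(m)}\sigma+O\Big(\frac\iota{\sqrt d}\Big),\qquad\frac{\sigma'}\sigma=1-\frac{\eta Gh}{2\sqrt d}+O\Big(\frac\iota{\sqrt d}\Big).\tag{9}$$
By (5), we may also require that every centered elite average used below has square $O(\log d/\mu)=O(\iota/\sqrt d)$.

**The CE rule.** Take $G=\Gamma/p$. The first formula is Lemma 5. Write $a=\operatorname{avg}_{\mathcal E}z_i$. The first formula gives $|a|^2/d=O(\iota/\sqrt d)$. The second formula now follows from
$$\frac{\sigma'^2}{\sigma^2}=1+\eta\Big(\frac{\operatorname{avg}_{\mathcal E}N_i}{\sqrt d}-\frac{|a|^2}d\Big),\qquad\mathbb E_KN=-Gh.$$

**The SA rule.** For $|\xi|\le d^{1/10}$, apply Lemma 5 to $F^\xi(z)=F(e^{\tau\xi}z)$. The Hessian bound gives $\mathbb E\partial_jF^\xi=\mathbb E\partial_jF+O(d^{-0.4})$. Since $\mathbb E\Delta F^\xi=\mathbb E[z\cdot\nabla F^\xi]$, it also gives $\mathbb E\Delta F^\xi/d=h+O(d^{-0.4})$.

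Let $\Gamma_\xi$ be the resulting gain, and put $\bar\Gamma=\mathbb E[\Gamma_\xi\mathbf 1\{|\xi|\le d^{1/10}\}]$. Averaging over $\xi$ yields
$$\mathbb E[\mathbf 1_Kz_j]=-\frac{\bar\Gamma}{\sqrt d}\mathbb E\partial_jF+O(d^{-2/3}),\qquad\mathbb E[\mathbf 1_KN]=-\bar\Gamma h+O(d^{-0.4}),\qquad\mathbb E[\mathbf 1_K\xi z_j]=O(d^{-1/2}).$$

Let $p_\xi=\mathbb P(K\mid\xi)$. Differentiating the Gaussian density in its scale gives $dp_\xi/d\xi=\tau\sqrt d\,\mathbb E[\mathbf 1_KN\mid\xi]$. This has two consequences.

First, $p_\xi$ is $C$-Lipschitz. Choose $R$ with $\mathbb P(|\xi|>R)\le\vartheta/4$. For regular $\Theta$, continuity forces $p_\xi\in[\vartheta/4,1-\vartheta/4]$ somewhere on $[-R,R]$. Hence $\mathbb E[p_\xi(1-p_\xi)]\ge c$, and $G:=\bar\Gamma/p\in[c,C]$.

Second, integration by parts in $\xi$ gives
$$\tau\,\mathbb E_K\xi=\tau^2\sqrt d\,\mathbb E_KN=-\frac{\eta Gh}{2\sqrt d}+O(d^{-0.9}).$$

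Since $\lambda\le d^{10}$, all $|\xi_i|$ and $|z_{ij}|$ are at most $d^{1/10}$, except with probability $o(d^{-20})$. Then $e^{\tau\xi_i}=1+\tau\xi_i+O(d^{-0.8})$. Substitute this into the updates, and apply (5) to $\xi$ and $\xi z_j$. This proves (9).

### D.4 Completion of the proof of Theorem 2

Let $u=m/\sigma$. By (9),
$$u_j'-u_j=\zeta_j-\frac G{\sqrt d}\Big(\frac{\partial_jf_\sigma(m)}\sigma-\frac{\eta h}2u_j\Big)+O\Big(\frac\iota{\sqrt d}\Big).$$
This increment is $O(d^{-1/4})$. If $r_0<u_j\le r_1$, Assumption 3 bounds the bracket below by $\kappa r_0$. The corresponding statement holds for $-u_j$.

Choose $C_*$ and $d_0$ large, so that $\iota$ is small. Set $\zeta_j=0$ in generations with an irregular threshold, and after the first exit from $\|u\|_\infty\le r_1$. Apply Lemma 6 to the $2d$ sequences $\pm u_j$, up to that exit. The probability that (9) fails or an exit occurs by time $d^{10}$ is at most
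$$d^{-10}+2d^{11}e^{-c\mu/\sqrt d}\le1/d.$$
Otherwise, (9) and $h\ge\kappa$ give $\sigma'/\sigma\le1-c/\sqrt d$ in every generation. ∎

### D.5 Proof of Theorem 3

Let $L=2+4\pi^2A$ and $u_j=m_j/\sigma_j$. Consider the region where $|u_j|\le r_1$ and $\sigma_j^2/\sigma_k^2\le4L$ for all $j,k$. There, $\omega_j:=\sigma_j^2/\max_k\sigma_k^2\ge1/(4L)$.

Apply Lemma 5 to $F(z)=\sum_jg(m_j+\sigma_jz_j)/\max_k\sigma_k^2$. Its hypotheses hold by (8). Let $\tilde\zeta_j$ be the centered elite average of $z_j^2$. On the high-probability event of Section D.3, all second-order terms in the updates are $O(\iota/\sqrt d)$. Hence, with $G=\Gamma/p$,
$$\log\frac{\sigma_j'^2}{\sigma_j^2}=\tilde\zeta_j-\frac{G\omega_j}{\sqrt d}g_{\sigma_j}''(m_j)+O\Big(\frac\iota{\sqrt d}\Big),$$
$$u_j'-u_j=\zeta_j-\frac{u_j}2\tilde\zeta_j-\frac{G\omega_ju_j}{\sqrt d}\Big(\frac{g_{\sigma_j}'(m_j)}{m_j}-\frac{g_{\sigma_j}''(m_j)}2\Big)+O\Big(\frac\iota{\sqrt d}\Big).$$
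The last bracket is at least $1/2$, by (8). If $\sigma_j^2/\sigma_k^2>L$, then
$$\omega_jg_{\sigma_j}''(m_j)-\omega_kg_{\sigma_k}''(m_k)\ge0.8L\omega_k\ge0.2.$$

Lemma 6 therefore confines all $\pm u_j$. It also confines all $\log(\sigma_j^2/\sigma_k^2)$, with levels $\log L$ and $\log4L$.

Finally, $\operatorname{avg}_j\tilde\zeta_j$ is the centered elite average of $N/\sqrt d$, so it is $O(d^{-3/4})$. Thus $\operatorname{avg}_j\log\sigma_j^2$ falls by at least $c/\sqrt d$ per generation. The bounded ratios transfer this decay to each $\sigma_j$. ∎

## E Permanent failure (Proof of Theorem 4)

Write one generation as $m'=m+\sigma a$ and $\sigma'^2=\sigma^2(1+b)$, where
$$a=\operatorname{avg}_{\mathcal E}z_i,\qquad b=\frac{\operatorname{avg}_{\mathcal E}N_i}{\sqrt d}-\frac{|a|^2}d.$$
Given the state, put $\alpha_j=\mathbb Ea_j$ and $\beta=\mathbb E[\operatorname{avg}_{\mathcal E}N_i]/\sqrt d$. Bounding the elite sum by the sum of all $|N_i|$ gives $|\beta|\le C/\sqrt d$. The law of the elites gives
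$$\mathbb E[a_j^2\mid\Theta]=\frac{\mathbb E_Kz_j^2}\mu+\Big(1-\frac1\mu\Big)(\mathbb E_Kz_j)^2.\tag{10}$$

Let $M=|m|^2+d\sigma^2$. A candidate $x$ satisfies
$$f(x)\ge|x|^2,\qquad\mathbb E|x|^2=M,\qquad\big\||x|^2-M\big\|_4\le C\sigma\sqrt M.\tag{11}$$
We will show that $M_t$ remains large forever.

### E.1 Populations below $\sqrt d$

Suppose $\mu\le c_1\sqrt d$, with $c_1$ small. By (10),
$$\mathbb E\sigma'^2\le\sigma^2(1+\beta)(1-1/\mu)\le\sigma^2\big(1-1/(2\mu)\big).$$
Hence $\sum_t\mathbb E\sigma_t\le4\mu\sigma_0$ and $\sum_t\mathbb E\sigma_t^2\le2\mu\sigma_0^2$.

Since $M'=\operatorname{avg}_{\mathcal E}|x_i|^2$, (11) gives $\mathbb E|\sqrt{M'}-\sqrt M|\le C\sigma$. The expected total variation of $\sqrt{M_t}$ is therefore at most $Cc_1\sqrt d\,\sigma_0$. So $M_t\ge d\sigma_0^2/4$ for all $t$, except with probability $Cc_1$.

While this bound holds, Chebyshev's inequality shows that the expected total number of candidates with $|x|^2<M_t/2$ is at most $C\lambda\mu/d\le Cc_1^2$. Choosing $c_1=c_1(\delta)$ small proves the theorem in this range.

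From now on, $\rho:=\mu/\sqrt d$ lies in $[c_1,\log d]$, and constants may depend on $\delta$.

### E.2 Linear response in arbitrary states

Outside the funnel, Lemma 5 no longer applies. We use the separability of (1) instead. Put $L=2+4\pi^2A$ and
$$s_j=\frac{|g'(m_j)|}\sigma,\qquad h=\operatorname{avg}_jg_\sigma''(m_j)\in[-L,L].$$

**Lemma 7.** *For every state $(m,\sigma)$ there are $\gamma,\gamma_1,\dots,\gamma_d\in[0,C_1/\sqrt d]$ such that:*

*(a) $\alpha_j=-\gamma_jg_\sigma'(m_j)/\sigma+O\big((1+s_j)^2/d\big)$.*

*(b) $\beta=-\gamma h+O(d^{-3/4})$.*

*(c) If $g$ is nondecreasing on $[m_j-w\sigma,m_j+w\sigma]$, then $\alpha_j\le Ce^{-w^2/2}$. If it is nonincreasing there, then $\alpha_j\ge-Ce^{-w^2/2}$.*

*Proof.* A candidate is elite exactly when its value is below the $\mu$-th smallest of the other values. That threshold is independent of the candidate, and $\lambda/\mu\le C$. It therefore suffices to prove the corresponding statements for $\mathbb E[\mathbf 1_Kz_j]$ and $\operatorname{avg}_j\mathbb E[\mathbf 1_K(z_j^2-1)]$, uniformly over fixed thresholds $\Theta$.

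**Step 1: a smooth component in each summand.** Let $v_j=\sigma^2(1+s_j)$. The map $y\mapsto g(m_j+\sigma y)$ has derivative at most $Cv_j(1+|y|)$ in absolute value. Its oscillation on $[-1,1]$ is at least $cv_j$, by the following three cases.

- For $\sigma$ below a small constant, Taylor's formula bounds the oscillation below by $\sigma|g'(m_j)|+\sigma^2|g''(m_j)|/2-C\sigma^3$. Nondegeneracy gives $|g'|+|g''|\ge c$ on $\mathbb R$.
- For $\sigma$ between that constant and $1$, use monotonicity of the oscillation in $\sigma$.
- For $\sigma\ge1$, use $g(m_j+n)-g(m_j)=2m_jn+n^2$ with $n=\pm\lfloor\sigma\rfloor$.

A $Cv_j$-Lipschitz map expands Lebesgue measure by at most $Cv_j$. So the law of $g(x_j)$ dominates $c/v_j$ times Lebesgue measure on an interval of length $cv_j$.

Consequently, with a fixed probability $c_2>0$, we may draw $g(x_j)$ as a constant plus $v_jU_j$. Here $U_j$ is a sum of three independent uniform variables on a fixed short interval. Its characteristic function has modulus at most $(1+ct^2)^{-3/2}$. Let $I$ be the random set of coordinates drawn in this way.

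**Step 2: smoothing the threshold.** Let $k=\lceil d^{1/10}\rceil$, let $v_*$ be the $k$-th largest $v_j$, and set
$$S^2=\sum_j\min(v_j,v_*)^2\ge\max(d\sigma^4,\,kv_*^2).$$
For each $j$, Chernoff's bound gives $\sum_{i\in I\setminus\{j\}}v_i^2\ge c_2S^2/4$, except with probability $e^{-ck}$.

Conditional on this event, the characteristic function of $\sum_{i\ne j}g(x_i)$ has modulus at most $(1+ct^2S^2)^{-3/2}$. By Fourier inversion, the distribution function of this sum is uniformly within $e^{-ck}$ of a function $Q_j$ with
$$0\le Q_j'\le C/S,\qquad|Q_j''|\le C/S^2.$$

Let $X_j=g(x_j)-g_\sigma(m_j)$, so that $\mathbb EX_j=0$ and $\|X_j\|_4\le Cv_j$. Put $q_j=Q_j'(\Theta-g_\sigma(m_j))$ and $\epsilon_j=v_j^2/S^2+e^{-ck}$. Condition on $z_j$ and expand $Q_j$ to first order in $X_j$:
$$\mathbb E[\mathbf 1_Kz_j]=-q_j\sigma g_\sigma'(m_j)+O(\epsilon_j),\qquad\mathbb E[\mathbf 1_K(z_j^2-1)]=-q_j\sigma^2g_\sigma''(m_j)+O(\epsilon_j).\tag{12}$$
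Since $0\le q_j\sigma^2\le C/\sqrt d$ and $\epsilon_j\le2(1+s_j)^2/d$, this proves (a).

**Step 3: a common gain.** Let $Q$ be the distribution function of $f(x)$. The same expansion gives $Q(t)=Q_j(t-g_\sigma(m_j))+O(\epsilon_j)$.

Put $\ell=Sd^{-1/4}$ and $q=(Q(\Theta+\ell)-Q(\Theta))/\ell$. Step 2 gives $0\le q\le C/S$. Moreover,
$$\sigma^2|q-q_j|\le C\sigma^2\Big(\frac\ell{S^2}+\frac{\epsilon_j}\ell\Big)\le C(d^{-3/4}+\epsilon_j).$$
Replace $q_j$ by $q$ in the second formula of (12), and average over $j$. The coordinates with $v_j\le v_*$ have $\sum_j\epsilon_j\le2$. Each of the fewer than $k$ other coordinates contributes an error $O(1)$ to the sum. This proves (b).

For (c), pair $z_j$ with $-z_j$ on $|z_j|\le w$. Monotonicity gives this part the required sign. The remainder is at most the Gaussian tail $Ce^{-w^2/2}$. ∎

### E.3 A one-step expansion

Set $B_1^2=8(3B^2+2A)/\delta$.

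**Lemma 8.** *We have $\mathbb Eb^2+\mathbb E(|a|^2/d)^2\le C/d$ and $\mathbb P(|b|>C/\sqrt d)\le e^{-c\sqrt d}$.*

*Suppose also that $\sigma\le B_1$. Let $\varphi_j(x,s)$ be functions on $\mathbb R\times[0,\infty)$ whose derivatives $\partial_{xx},\partial_{xxx},\partial_s,\partial_{xs},\partial_{ss}$ are uniformly bounded. Then*
$$\mathbb E\operatorname{avg}_j\big[\varphi_j(m_j',\sigma'^2)-\varphi_j(m_j,\sigma^2)\big]=\operatorname{avg}_j\Big[\sigma\alpha_j\partial_x\varphi_j+\frac{\sigma^2}{2\mu}\partial_{xx}\varphi_j+\sigma^2\Big(\beta-\frac1\mu\Big)\partial_s\varphi_j\Big]+O(\sigma^2d^{-3/4}).$$

*Proof.* Let $Z$ be the $\lambda\times d$ matrix with rows $z_i$. Then
$$|a|^2\le\frac{\|Z\|_{\rm op}^2}\mu,\qquad|b|\le\frac{|a|^2}d+\frac1{\mu\sqrt d}\sum_{i=1}^\lambda|N_i|.$$
The first claims follow from the standard bound $\mathbb P(\|Z\|_{\rm op}>\sqrt\lambda+\sqrt d+t)\le e^{-t^2/2}$ and from Bernstein's inequality.

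Bessel's inequality for the density $\mathbf 1_K/p$ gives
$$\sum_j(\mathbb E_Kz_j)^2\le\frac1p,\qquad\sum_j(\mathbb E_Kz_j^2-1)^2\le\frac2p.$$
Together with (10) and $\mathbb Ep^{-2}\le C$, this yields $\operatorname{avg}_j|\mathbb Ea_j^2-1/\mu|\le C/d$. In particular, $\mathbb Eb=\beta-1/\mu+O(1/d)$.

The Marcinkiewicz–Zygmund inequality gives $\mathbb E[|a_j|^3\mid\Theta]\le C|\mathbb E_Kz_j|^3+C\mu^{-3/2}/p$. Hence $\operatorname{avg}_j\mathbb E|a_j|^3\le Cd^{-3/4}$.

Expand $\varphi_j$ to second order in $x$ and first order in $s$. The remainder is at most $C\sigma^2(|a_j|^3+|a_j||b|+b^2)$. Its averaged expectation is $O(\sigma^2d^{-3/4})$. ∎

### E.4 The total amount of exploration

**Lemma 9.** *With probability at least $1-\delta/4$,*
$$\sup_t\sigma_t\le B_1\qquad\text{and}\qquad\sum_{t\ge0}\frac{\sigma_t^2}\mu\le C_2\rho.$$

*Proof.* Let $\theta=\min\{1,1/(C_1\rho)\}$ and
$$V=\operatorname{avg}_jg_\sigma(m_j)+\theta\sigma^2.$$
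Then $V\ge\sigma^2$ and $V_0\le3B^2+2A$. Apply Lemma 8 to
$$\varphi(x,s)=x^2+s+A(1-e^{-2\pi^2s}\cos2\pi x)+\theta s,$$
which satisfies $\partial_s\varphi=\frac12\partial_{xx}\varphi+\theta$. The two terms containing $h/\mu$ cancel, leaving
$$\mathbb EV'-V=\operatorname{avg}_j\sigma\alpha_jg_\sigma'(m_j)+\sigma^2\Big[\beta\Big(\frac h2+\theta\Big)-\frac\theta\mu+O(d^{-3/4})\Big].$$

We bound the first average using $|g_\sigma'-g'|\le L\sigma$.

- If $s_j\le d^{1/10}$, Lemma 7(a) bounds the $j$-th term above by $C\sigma^2d^{-0.7}$.
- If $s_j>d^{1/10}$, then $g$ is monotone within distance $\sigma s_j/L$ of $m_j$, and $g_\sigma'(m_j)$ has the sign of $g'(m_j)$. Lemma 7(c) bounds the term above by $C\sigma^2s_je^{-s_j^2/(2L^2)}\le\sigma^2/d$.

For the bracket, use Lemma 7(b) and
$$-\gamma h(h/2+\theta)\le\gamma\theta^2/2\le\theta/(2\mu).$$
Since $\theta/\mu\ge c\,d^{-1/2}(\log d)^{-2}$, the error terms are absorbed for large $d$. Thus
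$$\mathbb EV'-V\le-\frac{\theta\sigma^2}{4\mu}\qquad\text{whenever }\sigma\le B_1.$$

Stop when $\sigma_t$ first exceeds $B_1$. By Ville's inequality, this happens with probability at most $\delta/8$. Up to that time, $\mathbb E\sum_t\sigma_t^2/\mu\le4V_0/\theta\le C\rho$. Markov's inequality completes the proof. ∎

### E.5 Coordinates trapped in wrong basins

**Epochs.** Let $n=\lceil\sqrt d\rceil$. An epoch starts at a time with $\sigma_t>0.1$, and the first starts at $t=0$. Its first $n$ generations form a *sweep*. The following generations form a *rest*, which lasts as long as $\sigma_t\le0.1$. A rest may be empty or infinite. When it ends, the next epoch starts.

By the tail bound in Lemma 8, there is a constant $\sigma_->0$ such that $\sigma_t\ge\sigma_-$ throughout a given sweep, except with probability $ne^{-c\sqrt d}$.

Let $T_*$ be the first time $t$ at which one of the following occurs:

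- $\sigma_t>B_1$;
- $\sum_{s\le t}\sigma_s^2/\mu>C_2\rho$;
- $t$ belongs to a sweep and $\sigma_t<\sigma_-$.

Each sweep completed before $T_*$ contributes at least $\sigma_-^2/\rho$ to the sum. So at most $C\rho^2$ epochs start before $T_*$. With Lemma 9, this gives $\mathbb P(T_*<\infty)\le\delta/4+o(1)$. We work before $T_*$ from now on.

**A moving barrier.** Fix a nondecreasing $C^3$ function $\psi:\mathbb R\to[0,1]$ with $\psi(x)=x_+^4$ for $x\le0.05$ and $\psi(x)=1$ for $x\ge0.1$. For every $R\ge0$,
$$\tfrac12\psi''-R\psi'\ge-C(1+R)^2\psi.\tag{13}$$
On $[0,0.05]$, this follows from $6x^2-4Rx^3+\frac23R^2x^4\ge0$. Beyond $0.05$, $\psi$ is bounded below and its derivatives are bounded.

Consider an epoch starting at $t_0$. Let $e_j\in\{\pm1\}$ satisfy $e_jm_{t_0,j}\ge0$. Let $y_t$ move linearly from $-0.1$ at time $t_0$ to $0.7$ at time $t_0+n$, and then remain at $0.7$. Define
$$\Psi_t=\operatorname{avg}_j\psi(e_jm_{t,j}-y_t),\qquad\text{so that }\Psi_{t_0}=1.$$
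Write $\mathbb E_t$ for expectation given the past. We claim that
$$\mathbb E_t\Psi_{t+1}\ge\Big(1-\frac{\Lambda_t\sigma_t^2}\mu\Big)\Psi_t-C\sigma_t^2d^{-0.7},\qquad\mathbb E_t(\Psi_{t+1}-\Psi_t)^2\le\frac{C\sigma_t^2}d,\tag{14}$$
where $\Lambda_t=C\rho^2$ in the sweep and $\Lambda_t=C$ in the rest. For the first inequality, apply Lemma 8 to $\varphi_j(x)=\psi(e_jx-y_{t+1})$.

*During the sweep,* every coordinate with $\psi'\ne0$ has $|m_j|\le1$. Since $\sigma_-\le\sigma\le B_1$, Lemma 7(a) gives
$$\sigma|\alpha_j|\le C/\sqrt d\le C\rho\sigma^2/\mu.$$
Moving the barrier lowers the $j$-th term by at most $(0.8/n)\psi'+C/d$, and $0.8/n\le C\rho\sigma^2/\mu$. Here $\psi$ and its derivatives are evaluated at $e_jm_j-y_{t+1}$. Now use (13) with $R=C\rho$, together with $\psi(e_jm_j-y_{t+1})\le\psi(e_jm_j-y_t)$.

*During the rest,* every coordinate with $\psi'\ne0$ has $e_jm_j\in[0.7,0.8]$. For $A\ge1$, the even function $g$ decreases on $[0.6,0.9]$. Also $g_\sigma'<0$ on $[0.7,0.8]$ when $\sigma\le0.1$.

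- If $\sigma\ge d^{-1/10}$, Lemma 7(a) gives $\sigma e_j\alpha_j\ge-C/(\sigma d)\ge-C\sigma^2d^{-0.7}$.
- If $\sigma<d^{-1/10}$, Lemma 7(c) with $w=0.1/\sigma$ gives the same lower bound.

Now use (13) with $R=0$.

For the second inequality in (14), Taylor's formula gives
$$\Psi_{t+1}-\Psi_t=\sigma\,v\cdot a+O(\sigma^2|a|^2/d)+O(y_{t+1}-y_t),$$
where $v$ is determined by the past and $|v|\le C/\sqrt d$. We have $\mathbb E(v\cdot a)^2\le(\lambda/\mu)|v|^2\le C/d$. Lemma 8 controls the second term. The third is $O(d^{-1/2})$, and it is nonzero only when $\sigma\ge\sigma_-$. This proves (14).

### E.6 Completion of the proof

Within an epoch and before $T_*$,
$$\sum_t\frac{\Lambda_t\sigma_t^2}\mu\le C\rho^2\,\frac{nB_1^2}\mu+C\,C_2\rho\le C\rho,$$
and each summand is at most $1/2$. Put
$$\Pi_t=\prod_{t_0\le s<t}\big(1-\Lambda_s\sigma_s^2/\mu\big)^{-1}\le e^{C\rho}.$$
Choose the constant $c$ in Theorem 4 so small that $\rho\le c\log d$ implies $\Pi_t\le d^{0.01}$.

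Note that $\sum_{t<T_*}\sigma_t^2\le C_2\rho^2\sqrt d$. By (14), $\Pi_t\Psi_t$ is at least $1-C\rho^2d^{-0.19}$ plus a martingale of total variance at most $C\rho^2d^{-0.48}$. Doob's inequality shows that $\Pi_t\Psi_t\ge1/2$ throughout the epoch, except with probability $C\rho^2d^{-0.48}$. Summed over at most $C\rho^2$ epochs, this probability is $o(1)$.

On the resulting event, at every resting time at least $d^{0.99}/2$ coordinates have $|m_{t,j}|\ge0.7$. At every sweep time, $d\sigma_t^2\ge d\sigma_-^2$. In both cases,
$$M_t\ge d^{0.99}/5.$$

By (11), a candidate has $|x|^2<M_t/2$ with conditional probability at most $C\sigma_t^4/M_t^2$. Sum this over all candidates drawn before $T_*$ while $M_t\ge d^{0.99}/5$. The total is at most
$$C\lambda B_1^2\cdot C_2\rho^2\sqrt d\cdot d^{-1.98}=o(1).$$
Thus, with probability at least $1-\delta/4-o(1)\ge1-\delta$, we have $T_*=\infty$ and every candidate satisfies $f(x)\ge d^{0.99}/10\ge d^{0.98}$. ∎
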